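# Exact Lyapunov spectra for a family of anisotropic disordered wires in the ten symmetry classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multichannel Dirac equation, without perfectly conducting channels, in a Gaussian white noise potential whose variance depends on the pair of channels. The variance is $(a_i+a_j)/(b_i+b_j)$ for backscattering and $(a_j-a_i)/(b_i-b_j)$ for forward scattering, where the $a_i$ are the inverse speeds and the $b_i$ are positive parameters. In each of the ten symmetry classes and at every nonzero energy, we prove that all the Lyapunov exponents are logarithmic derivatives of ratios of explicit positive integrals. In the three Wigner–Dyson classes these integrals reduce to Schur polynomials. For equal speeds and uniform backscattering, we prove that the inverse localization length is proportional to $\mathrm d\ln\nu/\mathrm d\ln E$ in all ten classes, where $\nu(E)$ counts the states between $0$ and $E$. This determines the localization length of such chiral and superconducting wires away from the band center.

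---

*Introduction.—* Disordered wires fall into ten symmetry classes [1,2]. Their localization properties are encoded in the Lyapunov exponents of the transfer matrix, the smallest of which is the inverse localization length. The standard tool for computing them is the equation of Dorokhov, Mello, Pereyra and Kumar (DMPK) [3,4], which has been extended to the chiral and superconducting classes [5,6]. Weak-disorder expansions of the exponents are also available in all ten classes [7].

This theory has two limitations. First, it treats all channels as equivalent [8]. Microscopic wires do not have this property, even at weak disorder [9], and the generalized DMPK equations proposed for them rely on closure assumptions [10]. Second, in the seven chiral and superconducting classes it describes only the energy $E=0$. At other energies the density of states has been computed [11–13], but to our knowledge the localization length is known exactly only for one channel [14].

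Grabsch [15] recently obtained the whole Lyapunov spectrum of the multichannel Schrödinger equation with isotropic white noise in the unitary class, following work of Fyodorov and Le Doussal on its density of states [16,17]. He found that the smallest exponent is a logarithmic derivative of the integrated density of states, and he left wires with anisotropic channels as an open problem. For a related lattice model, Drogin [18] has proved lower bounds on the gaps between exponents.

Here we remove both limitations for a family of first-order wires in which every channel has its own speed and its own disorder parameter. Our starting point is the auxiliary matrix $H$ over which Ref. [15] integrates. The vector field that appears in its Fokker–Planck computation is the equation of motion of $\psi(\int^x\psi^\dagger\psi)^{-1}\psi^\dagger$, where $\psi$ collects $k$ solutions. When $k$ is maximal, this is close to the time-delay interpretation of Ref. [17]. Similar normalizations underlie the Brownian Burke theorems and the matrix Dufresne identities [19]. We show that the corresponding matrix for a Dirac wire has an explicit stationary distribution whenever the variances have the form of Manakov's integrable rigid body [20].

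*Model and main results.—* We consider

$$-\mathrm iJ\,\partial_x\psi+W(x)\psi=E\,a\,\psi,\qquad J=\mathrm{diag}(\mathbb 1_M,-\mathbb 1_M).\tag{1}$$

Channel $i$ moves in the direction $J_i=\pm1$ with speed $1/a_i$, and $a=\mathrm{diag}(a_i)>0$. The potential $W$ is Hermitian.

The symmetry class is fixed by at most two operators. Time reversal $\mathcal T$ is antiunitary and commutes with $\mathrm iJ$ and $W$. The operator $\theta$ anticommutes with $\mathrm iJ$ and $W$. It is either a chiral operator $\Gamma$, which is unitary and Hermitian, or an antiunitary charge conjugation $\mathcal C$.

| Class | $\mathcal T^2$ | $\theta$ | $\beta$ | $\kappa$ |
|---|---|---|---|---|
| A | absent | absent | 2 | 1 |
| AI, AII | $+1,\ -1$ | absent | 1, 4 | 1, 2 |
| AIII | absent | $\Gamma$ | 2 | 2 |
| BDI, CII | $+1,\ -1$ | $\Gamma$, with $\mathcal T\Gamma=\Gamma\mathcal T$ | 1, 4 | 2, 4 |
| CI, DIII | $+1,\ -1$ | $\Gamma$, with $\mathcal T\Gamma=-\Gamma\mathcal T$ | 1, 4 | 2, 4 |
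| D, C | absent | $\mathcal C$, with $\mathcal C^2=+1,\ -1$ | 2 | 2 |

Let $\kappa_0=2$ for $\beta=4$ and $\kappa_0=1$ otherwise. We assume $M=\kappa_0N$ with $N$ an integer. The Lyapunov exponents of (1) are $\pm\gamma_1,\dots,\pm\gamma_N$, each with multiplicity $\kappa_0$, and we order them as $\gamma_1\ge\dots\ge\gamma_N\ge0$. The localization length is $\ell^{(\mathrm{loc})}=1/\gamma_N$.

The potential is a Gaussian white noise, understood in the Stratonovich sense. Its fluctuation $\delta W=W-\langle W\rangle$ has the weight

$$\exp\Big[-\frac12\int\sum_{i,j}\frac{|\delta W_{ij}(x)|^2}{\sigma_{ij}}\,\mathrm dx\Big]\tag{2}$$

on the Hermitian matrices of the class. Here $\sigma_{ij}=\sigma_{ji}\ge0$, and entries with $\sigma_{ij}=0$ do not fluctuate. We require that the Hadamard product $W\mapsto\sigma\circ W$ preserve the class.

Our main assumption is that there is a diagonal matrix $b>0$ such that $a$ and $b$ commute with $\mathcal T$ and $\theta$, and

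$$\sigma_{ij}\,(b_i-J_iJ_jb_j)=a_j-J_iJ_ja_i\qquad\text{for all } i,j.\tag{3}$$

In other words,

$$\sigma_{ij}=\frac{a_i+a_j}{b_i+b_j}\quad(J_i\ne J_j),\qquad \sigma_{ij}=\frac{a_j-a_i}{b_i-b_j}\quad(J_i=J_j,\ b_i\neq b_j).\tag{4}$$

Condition (3) can be met whenever $a_i$ is a nonincreasing function of $b_i$ among the channels of each direction. It leaves the forward scattering between channels with $b_i=b_j$ unconstrained. Three examples are:

- $a=\mathbb 1$, $b=\mathbb 1/g$: uniform backscattering of strength $g$, with arbitrary forward scattering. This includes the isotropic wire.
- $a=\mathbb 1$, $b$ arbitrary: backscattering with the Cauchy profile $2/(b_i+b_j)$.
- $b=(ga)^{-1}$, $\sigma_{ij}=ga_ia_j$: an invariant Gaussian potential acting on channels of different speeds.

In the chiral classes AIII, BDI and CII we also allow a mean mass $\langle W\rangle=\frac{\mathrm i\mu}2J\Gamma ab^{-1}$, with $\mu$ real. In the other classes $\langle W\rangle=0$ and $\mu=0$.

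To state the results, let $\mathcal O_k$ be the set of $2M\times2M$ matrices $P\ge0$ of rank $\kappa_0k$ that satisfy $PJP=0$ and commute with $\mathcal T$. (Conditions involving an absent symmetry are always omitted.) The nonzero eigenvalues $h_1,\dots,h_k$ of $P$ each have multiplicity $\kappa_0$. We use the measure

$$\mathrm dP=\mathrm du\,\prod_{i<j}|h_i-h_j|^\beta\prod_{i=1}^kh_i^{\beta(N-k)}\,\mathrm dh_i,\tag{5}$$

where $\mathrm du$ is the uniform probability on the eigenvectors.

If $\theta$ is absent, set $R=\mathbb 1$ and $\Pi=P$. Otherwise set $\tilde P=\theta P\theta^{-1}$ and

$$R=\mathbb 1+\frac{\mathrm i}{2E}(P-\tilde P)J,\qquad \Pi=R^{-1}(P+\tilde P),\tag{6}$$

on the domain $\|P^{1/2}J\tilde P^{1/2}\|<2E$. In the three chiral classes let

$$F=\ln\det\Big(\mathbb 1+\frac{\mathrm i}{2E}PJ\Gamma\Big)-\ln\det\Big(\mathbb 1-\frac{\mathrm i}{2E}PJ\Gamma\Big),$$

and let $F=0$ in the others. Finally define

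$$w=(\det R)^{-\lambda}\,e^{\mu F-\mathrm{Tr}(b\Pi)},\qquad \lambda=\frac{\beta(N-1)+2}{\kappa},\qquad \mathcal Z_k=\int_{\mathcal O_k}w\,\mathrm dP,\tag{7}$$

with $w=0$ outside the domain and $\mathcal Z_0=1$. We write $\partial_a=\sum_ia_i\,\partial/\partial b_i$.

**Theorem 1.** *Assume (3). Let $E$ be real in the classes A, AI and AII, and let $E>0$ in the seven others. Then $0<\mathcal Z_k<\infty$ and, for $1\le k\le N$,*

$$\gamma_k=\frac1{2\kappa}\,\partial_a\ln\frac{\mathcal Z_{k-1}}{\mathcal Z_k}.\tag{8}$$

When $\theta$ is present the exponents are even in $E$, so this covers every nonzero energy.

In the Wigner–Dyson classes the integrals can be evaluated. Let $b_1,\dots,b_M$ and $b'_1,\dots,b'_M$ be the entries of $b$ on the right and left movers. Define $c_m$ by $\sum_mc_mz^m=\prod_i(1+b_i'z)/(1-b_iz)$. Set $\mathcal S_0=1$ and

$$\mathcal S_r=\begin{cases}\det(c_{r+i-j})_{1\le i,j\le r}&\text{in class A},\\ s_{(r,r-1,\dots,1)}(b_1,\dots,b_M)&\text{in class AI},\\ s_{(2r-1,2r-2,\dots,1)}(b_1,\dots,b_M)&\text{in class AII}.\end{cases}\tag{9}$$

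Here $s$ denotes a Schur polynomial. The first line is the supersymmetric Schur polynomial of the $r\times r$ square.

**Theorem 2.** *Assume (3). In the classes A, AI and AII, at every real energy,*

$$\gamma_k=\frac1{2\kappa}\,\partial_a\ln\frac{\mathcal S_{N-k+1}}{\mathcal S_{N-k}}.\tag{10}$$

*In particular,*

$$\ell^{(\mathrm{loc})}=2\kappa\,\frac{\mathrm{Tr}\,b}{\mathrm{Tr}\,a}.\tag{11}$$

For the last result, let $\nu(E)$ be the number of levels between $0$ and $E$ per unit length, and let $\rho=\nu'$.

**Theorem 3.** *Let $a=\mathbb 1$ and $b=\mathbb 1/g$. In all ten classes, for every $N$ and every $E>0$, and for every $\mu$ in the chiral classes,*

$$\frac1{\ell^{(\mathrm{loc})}(E)}=\frac g{2\kappa}\,\frac{E\,\rho(E)}{\nu(E)}.\tag{12}$$

We now prove the three theorems and then examine their limits. Four technical steps are given in the End Matter.

*Lyapunov exponents from a normalized process.—* With $X=-\mathrm iJW$, Eq. (1) reads $\partial_x\psi=(\mathrm iEJa+X)\psi$. The noise $X$ belongs to the real Lie algebra $\mathfrak g$ of matrices that satisfy $X^\dagger=-JXJ$ and commute with $\mathcal T$ and $\theta$. The transfer matrix belongs to the group $G$ of matrices that preserve the form $J$ and commute with $\mathcal T$.

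We call *frame* a $2M\times\kappa_0k$ matrix $\psi$ of full rank with $\psi^\dagger J\psi=0$ and $\mathcal T\psi=\psi t$. Here $t$ is a fixed antiunitary map of $\mathbb C^{\kappa_0k}$ with $t^2=\mathcal T^2$. The evolution (1) maps frames to frames. We attach to $\psi$ a matrix $S_0>0$ commuting with $t$, and set

$$\partial_xS_0=\psi^\dagger a\psi,\qquad P=\psi S_0^{-1}\psi^\dagger\in\mathcal O_k.\tag{13}$$

Then $P$ is a diffusion, since

$$\partial_xP=(\mathrm iEJa+X)P+P(\mathrm iEJa+X)^\dagger-PaP.$$

When $\theta$ is present, we also keep track of the solutions $\tilde\psi=\theta\psi$ at energy $-E$, with $\theta$ applied to each column. Let

$$\Psi=(\psi,\tilde\psi),\qquad \tau=\begin{pmatrix}\mathbb 1&0\\0&-\mathbb 1\end{pmatrix},\qquad S=\begin{pmatrix}S_0&S_1\\S_1^\dagger&\tilde S_0\end{pmatrix},\qquad S_1=\frac{\mathrm i}{2E}\psi^\dagger J\tilde\psi.\tag{14}$$

For $\theta=\Gamma$ we take $\tilde S_0=S_0$, and $S_1$ is Hermitian. For $\theta=\mathcal C$ we take $\tilde S_0=\overline{S_0}$, and $S_1^{\mathrm T}=\mathcal C^2S_1$. When $\theta$ is absent we simply put $\Psi=\psi$, $\tau=\mathbb 1$ and $S=S_0$.

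Equation (1) gives $\partial_x(\psi^\dagger J\tilde\psi)=-2\mathrm iE\,\psi^\dagger a\tilde\psi$. Hence, in every class,

$$\partial_x\Psi=\mathrm iEJa\Psi\tau+X\Psi,\qquad \partial_xS=\Psi^\dagger a\Psi,\qquad \Psi^\dagger J\Psi=\mathrm iE\,(S\tau-\tau S).\tag{15}$$

These matrices are related to those of (6) by

$$\Pi=\Psi S^{-1}\Psi^\dagger,\qquad \det R=\frac{\det S}{(\det S_0)^{\kappa/\kappa_0}}.\tag{16}$$

To see this when $\theta$ is present, note that both sides are unchanged by a change of basis of the columns, so we may take $S_0=\mathbb 1$. Then $S=\mathbb 1+\frac{\mathrm i}{2E}\tau\Psi^\dagger J\Psi$ and $R=\mathbb 1+\frac{\mathrm i}{2E}\Psi\tau\Psi^\dagger J$. Thus $\det S=\det R$ and $\Psi S=R\Psi$.

The domain of (6) is the set where $S>0$. Since $S$ increases with $x$, the process never leaves it. Formula (6) also shows that $\Pi$ commutes with $\mathcal T$ and $\theta$.

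We prove below that $w\,\mathrm dP/\mathcal Z_k$ is a stationary distribution. Let us first deduce Theorem 1 from this. Start the process from that distribution, independently of the noise. The span of $\psi(0)$ then has a density, which implies (End Matter)

$$\frac1L\ln\det[\psi^\dagger(L)\psi(L)]\longrightarrow2\kappa_0(\gamma_1+\dots+\gamma_k)\quad\text{in probability}.$$

The difference $\ln\det S-\frac\kappa{\kappa_0}\ln\det\psi^\dagger\psi$ is a finite function of $P$, so its law does not depend on $L$. Moreover $\partial_x\ln\det S=\mathrm{Tr}(a\Pi)$, which is integrable. The $L^1$ ergodic theorem therefore gives

$$2\kappa\sum_{j=1}^k\gamma_j=\langle\mathrm{Tr}(a\Pi)\rangle_{\mathrm{st}}=-\partial_a\ln\mathcal Z_k.\tag{17}$$

The last equality holds because $R$, $F$ and $\Pi$ do not depend on $b$. Subtracting the same identity for $k-1$ gives (8).

*Stationary distribution.—* We use two kinds of vector fields on $\mathcal O_k$. The field $V_X$ is induced by $\delta\psi=X\psi$, $\delta S_0=0$. The field $D$ is induced by $\delta\psi=\mathrm iEJa\psi$, $\delta S_0=\psi^\dagger a\psi$.

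Let $e$ run over a basis of $\mathfrak g$ that is orthonormal for $\mathrm{Re\,Tr}(X^\dagger Y)$, and write $\hat e=\sigma\circ e$. The generator of $P$ is

$$\mathcal L=\frac12\sum_eV_eV_{\hat e}+V_{X_0}+D,\qquad X_0=\frac\mu2\Gamma ab^{-1}.\tag{18}$$

For $X\in\mathfrak g$, the field $V_X$ preserves $\mathrm dP$ and $S$, hence also $\det R$ and $F$. It acts on $\Pi$ by $V_X\Pi=X\Pi+\Pi X^\dagger$.

The divergence of $D$ with respect to $\mathrm dP$ is $-\frac{\lambda\kappa}{\kappa_0}\mathrm{Tr}(aP)$ (End Matter). Since $D\ln\det S_0=\mathrm{Tr}(aP)$ and $D\ln\det S=\mathrm{Tr}(a\Pi)$, Eq. (16) gives

$$\mathrm{div}\big[(\det R)^{-\lambda}D\big]=-\lambda\,(\det R)^{-\lambda}\,\mathrm{Tr}(a\Pi).\tag{19}$$

With $U=\mathrm{Tr}(b\Pi)$, the Fokker–Planck operator therefore acts on $w$ as

$$\frac{\mathcal L^\dagger w}w=\Big[\frac12\sum_e(V_eU)(V_{\hat e}U)+DU\Big]+\Big[\lambda\mathrm{Tr}(a\Pi)-\frac12\sum_eV_eV_{\hat e}U\Big]+\Big[V_{X_0}U-\mu DF\Big].\tag{20}$$

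We show that each bracket vanishes. The variance profile enters at a single point. Since $(e^\dagger)_{ij}=-J_iJ_je_{ij}$, condition (3) says that $b\hat e+\hat e^\dagger b=ea+ae^\dagger$. Thus

$$V_{\hat e}U=\mathrm{Tr}\big[\Pi(ea+ae^\dagger)\big]=\mathrm{Re\,Tr}(Y^\dagger e),\qquad Y=\Pi a-Ja\Pi J.\tag{21}$$

The matrix $Y$ belongs to $\mathfrak g$, because $\Pi$ and $a$ commute with the symmetries. Hence

$$\sum_e(V_{\hat e}U)\,V_e=V_Y.\tag{22}$$

For the first bracket, (15) gives $\Pi J\Pi=\mathrm iE\,\Psi(\tau S^{-1}-S^{-1}\tau)\Psi^\dagger$. Since $a$, $b$ and $J$ commute, differentiating $\Pi=\Psi S^{-1}\Psi^\dagger$ yields

$$DU=\mathrm{Tr}(bJa\,\Pi J\Pi)-\mathrm{Tr}(b\Pi a\Pi)=-\mathrm{Tr}(bY\Pi)=-\tfrac12V_YU.$$

By (22), the first bracket is zero.

For the second bracket, (21) gives

$$\frac12\sum_eV_eV_{\hat e}U=\mathrm{Re\,Tr}\Big[\Pi\sum_e(eae+ae^\dagger e)\Big].$$

In the End Matter we show that, for some real constant $c$,

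$$\sum_e(eae+ae^\dagger e)=\lambda a+cJ.\tag{23}$$

The term $cJ$ does not contribute, because $\mathrm{Tr}(J\Pi)=\mathrm iE\,\mathrm{Tr}(\tau-S^{-1}\tau S)=0$.

The third bracket occurs only in the chiral classes. Put $S_\pm=S_0\pm S_1$ and $\psi_\pm=(\mathbb 1\pm\Gamma)\psi/\sqrt2$. Then

$$F=\ln\frac{\det S_+}{\det S_-},\qquad \Pi=\sum_\pm\psi_\pm S_\pm^{-1}\psi_\pm^\dagger,\qquad DS_\pm=\psi_\pm^\dagger a\psi_\pm .$$

It follows that $\mu DF=\mu\mathrm{Tr}(\Gamma a\Pi)=V_{X_0}U$.

Thus $\mathcal L^\dagger w=0$. The weight $w$ is integrable, together with all the moments of $\Pi$ (End Matter). We now use Echeverría's theorem [21]: if the martingale problem for a diffusion generator is well posed, then a probability that annihilates $\mathcal Lf$ for all $f\in C_c^\infty$ is stationary. It applies here because the coefficients are smooth and the process does not explode. This completes the proof of Theorem 1. ∎

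*Explicit results in the Wigner–Dyson classes.—* Here $w=e^{-\mathrm{Tr}(bP)}$, and $\mathrm dP$ is proportional to the image of $\delta(\psi^\dagger J\psi)\,\mathrm d\psi$ under $P=\psi\psi^\dagger$ (End Matter). Below, $\propto$ hides nonzero factors independent of $b$, and $\Delta$ is the Vandermonde determinant.

Write the delta function as a Fourier integral over a Hermitian matrix $Q$. The matrix $\mathrm iQ$ ranges over $\mathfrak u(k)$, $\mathfrak o(k)$ or $\mathfrak{sp}(k)$ in the classes A, AI and AII. In the last two classes the right-moving block of $\psi$ is an arbitrary complex matrix, and it determines the other block. The integral over $\psi$ is Gaussian, so

$$\mathcal Z_k\propto\int\frac{\mathrm dQ}{\prod_i\det(b_i+\mathrm iQ)\det(b_i'-\mathrm iQ)}\quad(\text{A}),\qquad \mathcal Z_k\propto\int\frac{\mathrm dQ}{\prod_i\det(b_i+\mathrm iQ)}\quad(\text{AI, AII}).\tag{24}$$

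The eigenvalue forms below show that these integrals converge absolutely for $k\le N$.

To justify (24), replace the delta function by a narrow Gaussian. The resulting measures on $P$ are $G$-invariant, and their Laplace transforms converge to the integrals in (24) for every $b$. Any weak limit is therefore a combination of the invariant measures on the orbits $\mathcal O_0,\dots,\mathcal O_k$. The measure on $\mathcal O_j$ is homogeneous of degree

$$d_j=j+\tfrac\beta2j(j-1)+\beta j(N-j),\tag{25}$$

which increases strictly with $j$. The integrals (24) are homogeneous of degree $-d_k$ in $b$, so only $\mathcal O_k$ contributes.

By continuity we may assume the $b_i$ distinct. In class A, the eigenvalues $y_l$ of $Q$ have the Jacobian $\Delta(y)^2$. Taking residues at $y_l=\mathrm ib_i$ gives a sum over the sets of $k$ poles. Indexing it by the complementary sets $I$, of size $r=N-k$, we get

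$$\mathcal Z_k\prod_{i,j}(b_i+b_j')\propto\sum_{|I|=r}\frac{\prod_{l\in I}\prod_j(b_l+b_j')}{\prod_{l\in I,\,i\notin I}(b_l-b_i)}\propto\sum_{|I|=r}\Delta(b_I)^2\prod_{l\in I}\omega_l,$$

where $\omega_l=\prod_j(b_l+b_j')/\prod_{i\ne l}(b_l-b_i)$. Partial fractions give $c_m=\sum_l\omega_lb_l^{m-1}$ for $m\ge1$. By the Cauchy–Binet formula, the last sum equals $\det(c_{i+j-1})_{1\le i,j\le r}=\pm\mathcal S_r$.

In the classes AI and AII the eigenvalues of $Q$ come in pairs $\pm y_l$. For $\epsilon\in\{0,1\}$, residues give

$$I_m^\epsilon:=\int_{\mathbb R^m}\Delta(y^2)^2\prod_{l=1}^m\frac{y_l^{2\epsilon}\,\mathrm dy_l}{\prod_i(b_i^2+y_l^2)}\propto\sum_{|I|=m}\frac{\prod_{i\in I}b_i^{2\epsilon-1}}{\prod_{i\in I,\,l\notin I}(b_l^2-b_i^2)}.$$

After multiplication by $\Delta(b^2)$, this sum is the Laplace expansion of an $M\times M$ determinant. Its columns are $b_i^{2\epsilon-1+2j}$ for $0\le j<m$, and $b_i^{2j}$ for $0\le j<M-m$. Sorting the exponents and using the bialternant formula for Schur polynomials, we obtain

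$$I_m^0\propto\frac{s_{(M-2m,\dots,1)}(b)}{\prod_ib_i\prod_{i<l}(b_i+b_l)},\qquad I_m^1\propto\frac{s_{(M-2m-1,\dots,1)}(b)}{\prod_{i<l}(b_i+b_l)},$$

where an empty staircase gives $1$.

In class AI we have $\mathcal Z_{2m}\propto I_m^0$ and $\mathcal Z_{2m+1}\propto I_m^1/\prod_ib_i$. In class AII we have $\mathcal Z_k\propto I_k^1$. In all three classes, therefore, $\mathcal Z_k\propto\mathcal S_{N-k}/\mathcal S_N$. Since $\mathcal S_1\propto\mathrm{Tr}\,b$, Theorem 2 follows. ∎

The polynomials (9) are known in geometry as the degeneracy classes of general, symmetric and antisymmetric matrices [22].

In class A, Eq. (11) has a classical meaning. By (3), the transport equation $J_i\partial_xn_i=\sum_j\sigma_{ij}(n_j-n_i)$ has the solution $n_i=J_ib_i-x\,\mathrm{Tr}\,a$, which carries the current $\mathrm{Tr}\,b$. Thus $2\gamma_N$ is exactly the Boltzmann resistance per unit length, for every $N$.

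*Relation with the density of states.—* Let $a=\mathbb 1$, $b=\mathbb 1/g$ and $k=N$. The right- and left-moving blocks of a frame define a unitary matrix $\psi_R\psi_L^{-1}$. Let $\phi(x,E)$ be the continuous argument of its determinant.

We use two facts from matrix oscillation theory [23]. First, the number of levels between $0$ and $E$ on $[0,L]$ is $[\phi(L,E)-\phi(L,0)]/2\pi+O(1)$. Second, changing the initial frame changes the winding of $\phi$ by $O(1)$. Both errors are bounded in terms of $M$ only.

If $\theta$ is absent, the substitution $\psi\to e^{\mathrm iEJx}\psi$ removes $E$ without changing the law of $W$. Then $\nu=ME/\pi$, and (12) reduces to (11).

If $\theta$ is present, it maps solutions at $E=0$ to solutions and reverses the winding, so $\phi(L,0)=O(1)$. Integrating by parts and using (22), we find

$$2\pi\nu(E)=\langle\mathcal L\phi\rangle_{\mathrm{st}}=\big\langle\big(D+\tfrac12V_Y+V_{X_0}\big)\phi\big\rangle_{\mathrm{st}}.\tag{26}$$

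We shall write this average as a boundary term. Choose the frame so that $\psi^\dagger\psi=\mathbb 1$, and put $A=\Psi^\dagger\Psi$. Then

$$\delta\phi=2\,\mathrm{Im\,Tr}(\psi^\dagger J\delta\psi)=\mathrm{Im\,Tr}(\tau\Psi^\dagger J\delta\Psi).$$

Along $D+\frac12V_Y$, Eqs. (15) and (21) give

$$\Psi^\dagger J\delta\Psi=\frac{\mathrm iE}2\big(S\tau S^{-1}A-\tau A+A\tau+AS^{-1}\tau S\big).$$

Consequently,

$$\big(D+\tfrac12V_Y\big)\phi=E\,\mathrm{Re\,Tr}(\tau AS^{-1}\tau S).\tag{27}$$

Now introduce the vector field $\Xi$ that fixes $\psi$ and acts by $\Xi S_0=S_1S_1^\dagger-S_0^2$. By the symmetries of $S_1$ noted after (14),

$$\Xi S=-\tfrac12(\tau S\tau S+S\tau S\tau).$$

Since $U=\mathrm{Tr}(S^{-1}A)/g$, the right-hand side of (27) equals $gE\,\Xi U$.

In the chiral classes we have $\Xi S_\pm=-\frac12(S_+S_-+S_-S_+)$, which gives $\Xi F=2\,\mathrm{Tr}S_1$. We also have $V_{X_0}\phi=-2\mu gE\,\mathrm{Tr}S_1$. In all seven classes, therefore,

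$$2\pi\nu(E)=gE\,\langle\Xi(U-\mu F)\rangle_{\mathrm{st}}.\tag{28}$$

Set $H=S_0^{-1}$. Then $P=\psi H\psi^\dagger$ and $\mathrm dP\propto\mathrm du\,\mathrm dH$, with $\mathrm dH$ the flat measure. In this variable, using (A1) below for the divergence,

$$\Xi H=\mathbb 1-HS_1S_1^\dagger H,\qquad \mathrm{div}_H\Xi=-2\lambda\,\mathrm{Tr}(HS_1S_1^\dagger),\qquad \Xi\ln\det R=-2\,\mathrm{Tr}(HS_1S_1^\dagger).$$

The last formula follows from (16) and $\Xi\ln\det S=-\mathrm{Tr}S=-2\,\mathrm{Tr}S_0$. Hence $(\det R)^{-\lambda}\Xi$ is divergence free, and

$$w\,\Xi(U-\mu F)=-\mathrm{div}_H(w\,\Xi).$$

The weight $w$ is smooth and rapidly decreasing on the closed cone $H\ge0$ (End Matter). The integral over $H$ is therefore the inward flux through the face on which the smallest eigenvalue $h_N$ vanishes. On that face $\Xi h_N=1$.

Setting $h_N=0$ turns the measure (5) on $\mathcal O_N$ into the measure on $\mathcal O_{N-1}$, and $w$ is the same function of $P$ on both. Thus

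$$\nu(E)=c\,gE\,\frac{\mathcal Z_{N-1}}{\mathcal Z_N},\tag{29}$$

where $c>0$ depends only on $N$ and $\beta$.

Finally, the substitution $P\to EP$ shows that $\mathcal Z_k=E^{d_k}z_k(E/g)$ for some function $z_k$. Since $d_N-d_{N-1}=1$, we get $\nu=cg\,z_{N-1}/z_N$. On functions of $E/g$, the derivative $\partial_a$ acts as $gE\,\partial_E$. Equation (8) with $k=N$ then becomes (12). This proves Theorem 3. ∎

*Asymptotic behaviors and checks.—* Suppose $\theta$ is present and $E\to\infty$. Then $\det R\to1$, $F\to0$ and $\Pi\to P+\tilde P$. The bounds (A2) below are uniform for $E\ge1$. By dominated convergence, the exponents tend to (10), with the values of $\beta$ and $\kappa$ of the class.

In the classes C and CI, the symmetries force $S_1=0$ for $k=1$. The largest exponent is therefore the same at all $E\neq0$.

For many channels, Theorem 2 shows when the equal spacing of the DMPK theory is restored. The polynomial $\mathcal S_r$ has degree $r+\beta r(r-1)/2$. Its expansion in power sums (supersymmetric ones in class A) does not depend on $N$, and the pure power of $\mathrm{Tr}\,b$ appears with a nonzero coefficient. The other terms, and their derivatives $\partial_a$, are smaller by a factor $O(\varepsilon)$, where $\varepsilon=\|b\|/\mathrm{Tr}\,b$. For fixed $j$ and $\varepsilon\to0$, we therefore have

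$$\gamma_{N-j}/\gamma_N=1+\beta j+O(\varepsilon).\tag{30}$$

When $\varepsilon$ is not small the spacing can be very different. For two channels in class AI,

$$\gamma_1=\frac12\Big(\frac{a_1}{b_1}+\frac{a_2}{b_2}\Big),\qquad \gamma_2=\frac12\,\frac{a_1+a_2}{b_1+b_2}.$$

At low energy, Theorem 3 converts any asymptotic form of $\rho$ into one for the localization length:

- If $\rho$ behaves as $E^{\alpha-1}$ with $\alpha>0$, up to a power of $|\ln E|$, then $\gamma_N\to\alpha g/2\kappa$.
- If $\rho$ has the Dyson singularity $1/(E|\ln E|^3)$, then $\ell^{(\mathrm{loc})}\simeq(\kappa/g)|\ln E|$.

These are the two behaviors found in Refs. [11–13], whose asymptotics we do not rederive. For example, $\alpha=3$ in class C and $\alpha=2$ in class CI reproduce the zero-energy DMPK exponents [6].

As a last check, take one channel in class BDI, with $a=\mathbb 1$ and $b=\mathbb 1/g$. Setting $S_0=1$ and $S_1=\tanh s$, Eq. (7) becomes Nicholson's integral [24],

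$$\mathcal Z_1\propto E\int_{\mathbb R}e^{2\mu s}K_0\big(4E|\sinh s|/g\big)\,\mathrm ds\propto E\,\big[J_\mu^2(2E/g)+Y_\mu^2(2E/g)\big],$$

where $K_0$, $J_\mu$ and $Y_\mu$ are Bessel functions. Equations (8) and (29) then give the known solution of the random mass model [14].

*Discussion and conclusion.—* Normalizing $k$ solutions by their accumulated overlaps gives a diffusion whose stationary distribution has the same form in the ten classes. Under condition (3), it yields the whole Lyapunov spectrum of a wire with inequivalent channels.

The construction also explains why the localization length is tied to the density of states, as first observed in Ref. [15]. The level-counting current is a flux through the boundary of $\mathcal O_N$, and the main face of this boundary is $\mathcal O_{N-1}$. Both quantities are therefore governed by the ratio $\mathcal Z_{N-1}/\mathcal Z_N$.

The profiles (4) have a number of parameters that grows linearly with $N$, so we have not solved the wire with arbitrary variances. They also couple every right mover to every left mover, and we claim no Anderson transition. In the seven classes with a symmetry $\theta$, we have not treated $E=0$, and we have proved (12) only for equal speeds and uniform backscattering. Reducing the integrals (7) to determinants or Pfaffians in these classes remains open.

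---

## End Matter

*The measure on $\mathcal O_k$.—* By Witt's theorem, $G$ acts transitively on $\mathcal O_k$. If $u$ is an orthonormal frame, then $\sqrt2u_R$ and $\sqrt2u_L$ are isometries. They are unrelated if $\mathcal T$ is absent, and otherwise the first determines the second. The orthonormal frames thus form a connected manifold on which the unitary elements of $G$ act transitively. This defines $\mathrm du$.

The measure $\delta(\psi^\dagger J\psi)\,\mathrm d\psi$ on frames is $G$-invariant, because the elements of $G$ have determinant of modulus one. A change of basis of the columns multiplies it by a power of the modulus of the determinant. In the polar decomposition $\psi=uH^{1/2}$, it is therefore proportional to $\mathrm du\prod_ih_i^s\,\mathrm dH$ for some $s$.

The matrix $\psi$ has $2\beta Nk$ real components. The quadratic constraint has $k(k-1)/2$, $k^2$ or $k(2k+1)$ components for $\beta=1,2,4$. Scaling gives $s=\beta(N-k)$, which is (5). In particular $\mathrm dP$ is $G$-invariant.

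For Hermitian matrices $H$ and $B$ commuting with $t$, the trace of the linear map $K\mapsto KBH+HBK$ gives

$$\mathrm{div}_H(HBH)=\frac{2+\beta(k-1)}{\kappa_0}\,\mathrm{Tr}(BH).\tag{A1}$$

The field $D$ is the sum of a generator of $G$ and of the field $\delta H=-HBH$, with $B=u^\dagger au$. The factor $\prod_ih_i^{\beta(N-k)}$ adds $\beta(N-k)$ to the numerator of (A1). Hence $\mathrm{div}D=-\frac{\lambda\kappa}{\kappa_0}\mathrm{Tr}(aP)$.

*Bounds on the weight.—* If $\theta$ is absent there is nothing to prove. Otherwise take $S_0=\mathbb 1$, and let $s_l<1$ be the singular values of $S_1$. The eigenvalues of $S$ are $1\pm s_l\le2$, so $\Pi\ge(P+\tilde P)/2$.

By (15), the matrix $S^{-1/2}\Psi^\dagger J\Psi S^{-1/2}$ has the eigenvalues $\pm2Es_l/\sqrt{1-s_l^2}$. Its norm is at most $\|\Psi S^{-1/2}\|^2=\|\Pi\|$. Therefore

$$\mathrm{Tr}P\le\mathrm{Tr}\,\Pi,\qquad \frac1{1-s_l^2}\le1+\frac{\|\Pi\|^2}{4E^2}.\tag{A2}$$

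It follows that $P$, $(\det R)^{-1}$, $e^{|F|}$ and $R^{-1}$ are bounded by polynomials in $\mathrm{Tr}\,\Pi$. Moreover $\mathrm{Tr}\,\Pi\to\infty$ at the edge of the domain, where some $s_l\to1$. These bounds also hold when $P$ has lower rank.

Since $b>0$, the weight $w$ and all its derivatives decay exponentially in $\mathrm{Tr}\,\Pi$. Extended by zero, $w$ is thus smooth and rapidly decreasing in $H\ge0$, uniformly in $u$. This gives $\mathcal Z_k<\infty$. It also justifies the differentiations and integrations by parts used above.

*Proof of Eq. (23).—* Let $\Theta$ be the group of conjugations generated by $\mathcal T$ and $\theta$. Its order is $1$, $2$ or $4$. Averaging over $\Theta$ is the orthogonal projection of $\{X:X^\dagger=-JXJ\}$ onto $\mathfrak g$.

That larger space has the orthonormal basis $f=\mathrm iJh$, where $h$ runs over an orthonormal basis of Hermitian matrices. The left-hand side of (23) is therefore the average over $\vartheta\in\Theta$ of

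$$K_\vartheta=\sum_f(fa+af^\dagger)\,\vartheta f\vartheta^{-1}.$$

The completeness relation $\sum_hh_{ij}h_{lm}=\delta_{im}\delta_{jl}$ gives $\sum_hhBh=\mathrm{Tr}(B)\,\mathbb 1$. For antiunitary $\vartheta$ it gives $\sum_hhB\,\vartheta h\vartheta^{-1}=\vartheta^2\,\vartheta B^\dagger\vartheta^{-1}$. There are three cases:

- For $\vartheta=\mathbb 1$, we get $K_\vartheta=2Ma-\mathrm{Tr}(Ja)\,J$.
- For $\vartheta=\Gamma$, we get $K_\vartheta=0$, because $\mathrm{Tr}\,\Gamma=\mathrm{Tr}(aJ\Gamma)=0$.
- For antiunitary $\vartheta$ with $\vartheta J=jJ\vartheta$, we get $K_\vartheta=\vartheta^2(1-j)a$. This equals $2\mathcal T^2a$ for $\mathcal T$, and it vanishes for $\mathcal C$ and $\mathcal T\Gamma$.

The coefficient of $a$ is thus $(2M+2\mathcal T^2)/|\Theta|$, with $\mathcal T^2$ read as $0$ when $\mathcal T$ is absent. In each row of the table this equals $\lambda$.

*Growth of a random frame.—* Let $\mathsf M\in G$ be the transfer matrix over $[0,L]$, and let $\Lambda_L$ be the product of the $\kappa_0k$ largest eigenvalues of $\mathsf M^\dagger\mathsf M$. By definition, $L^{-1}\ln\Lambda_L\to2\kappa_0\sum_{j\le k}\gamma_j$.

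Since $J\mathsf M^\dagger\mathsf MJ=(\mathsf M^\dagger\mathsf M)^{-1}$, the corresponding eigenvectors can be chosen to form an orthonormal frame $v$. For any orthonormal frame $u$, the Cauchy–Binet formula gives

$$\Lambda_L\,|\det v^\dagger u|^2\le\det(u^\dagger\mathsf M^\dagger\mathsf Mu)\le\Lambda_L.$$

Let $u$ be uniform and independent of $\mathsf M$. By transitivity, the law of $|\det v^\dagger u|$ does not depend on $L$. It has no atom at zero, since $\det v^\dagger u$ is a nonzero real-analytic function on a connected manifold.

Hence $L^{-1}\ln\det(u^\dagger\mathsf M^\dagger\mathsf Mu)$ converges in probability to the same limit as $L^{-1}\ln\Lambda_L$. This convergence persists under an absolutely continuous change of the law of $u$, which is the statement used for (17).
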